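# The Price of Perturbed Rewards without an Unbiased Surrogate

Claude

*Autonomous unpublished manuscript*

## Abstract

When rewards pass through an invertible confusion matrix $\mathbf C$, unbiased surrogate rewards allow reinforcement learning with a number of samples nearly linear in the number of states $S$. We show that the existence of such a surrogate is also necessary, even when rewards are deterministic and majority voting recovers each of them.

We consider discounted MDPs with $A$ actions, a generative model, and deterministic rewards $r(s,a,s')$, for large $S$ and small $(1-\gamma)\epsilon$. For every fixed $\mathbf C$ with distinct rows and no unbiased surrogate, finding an $\epsilon$-optimal policy with probability $9/10$ takes
$$\Omega\!\left(\frac{S^2A}{(1-\gamma)\epsilon\log S}\right)$$
samples. A corrected voting rule matches this up to a constant factor and an additive term nearly linear in $S$. We also determine, up to logarithms, the dependence on $\det\mathbf C$ near such matrices of corank one with no zero column. With known transitions, the exponent of $S$ becomes $2-1/k$ for an integer $k$ determined by $\mathbf C$ and the reward levels. Finally, unknown state-dependent matrices force $\Omega(S^{5/3})$ samples, even for binary rewards with error rates at most $1/6$.

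## 1 Introduction

An agent that reads its rewards from a faulty sensor may be told one reward level when it has earned another. Wang, Liu and Li (2020) model this by a confusion matrix $\mathbf C$ acting on a vector $\mathbf R$ of reward levels. Their framework contains two ways of undoing the noise:

- *Inversion.* Each observation is replaced by an entry of $\mathbf C^{-1}\mathbf R$, which is unbiased. Their bound for $T$ phases of $Q$-Learning is $\tilde O\big(SAT/(\epsilon^2(1-\gamma)^2\det(\mathbf C)^2)\big)$ samples.
- *Voting.* A deterministic reward is observed repeatedly, and the most frequent level is taken as the truth.

Inversion deteriorates as $\det\mathbf C\to0$, while voting needs only that the true level be the likeliest observation. One might therefore expect the determinant to be irrelevant for deterministic rewards. This is correct when the reward depends only on the state and action, as their estimation step assumes. We show that it is false for rewards $r(s,a,s')$, the form in which they define the model. Planning needs only $SA$ average rewards. Without an unbiased surrogate, however, finding a good policy is almost as expensive as voting on all $S^2A$ transitions.

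We make four contributions, all for deterministic rewards $r(s,a,s')$, large $S$ and small $(1-\gamma)\epsilon$. The lower bounds hold against adaptive algorithms.

1. For fixed $\mathbf C$ with distinct rows, the sample complexity grows either nearly linearly in $S$ or as $S^2/\log S$, according to whether an unbiased surrogate exists.
2. Near a matrix of the second kind, of corank one and with no zero column, the cost of noise scales as $|\det\mathbf C|^{-2}$, $|\det\mathbf C|^{-1}$ or $|\det\mathbf C|^{0}$ in three explicit regimes.
3. With known transitions and $M$ reward levels, the possible finite exponents of $S$ are exactly $2-1/k$ for $k=1,\dots,M-1$.
4. Unknown state-dependent noise has superlinear cost, even for well-conditioned binary matrices.

### Related Work

**Reinforcement Learning with Corrupted Rewards.** Everitt et al. (2017) prove impossibility results for unrestricted corruption. The surrogate of Wang, Liu and Li (2020), the closest work to ours, builds on Natarajan et al. (2013). Chen, Zhu and Perrault (2025) handle rewards $r(s,a,s')$ by fitting the noisy distribution of each transition and taking its mode. Karakas et al. (2026) meet a squared inverse singular value in bandits whose actions are confused. We know of no earlier lower bound superlinear in $S$ for the confusion-matrix model.

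**Sample Complexity.** With clean rewards, far fewer samples are needed than the $S^2A$ parameters of the model (Kearns and Singh 1999). The optimal rate is $\tilde\Theta(SA/((1-\gamma)^3\epsilon^2))$ (Azar, Munos and Kappen 2013; Li et al. 2020). Quadratic lower bounds are known for other tasks, including reward-free exploration (Jin et al. 2020) and reward-mixing MDPs (Kwon et al. 2021).

**Estimation on Large Alphabets.** Our tools come from this literature. The $S/\log S$ phenomenon is due to Valiant and Valiant (2011). Moment matching and polynomial bias correction were developed for it by Jiao et al. (2015) and Wu and Yang (2016, 2019). Collision counts give the exponents $1-1/k$ for Rényi entropy (Acharya et al. 2017). Identifiability from grouped observations is studied by Vandermeulen and Scott (2019), and the need for three noisy labels by Liu, Cheng and Zhang (2023). Our main construction couples a moment-matching measure on transition probabilities with a null vector of $\mathbf C$ on reward levels.

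## 2 Problem Formulation and Preliminaries

### 2.1 The Noise-Free Setting

An MDP has $S$ states, $A\ge2$ actions, a transition kernel $P$ and a discount factor $\gamma\in[1/2,1)$. The known reward levels $\mathbf R=(R_0,\dots,R_{M-1})$ are $M\ge2$ distinct numbers in $[0,1]$. Rewards are deterministic: $r(s,a,s')=R_{z(s,a,s')}$ for an unknown function $z$. A stationary, possibly randomized, policy $\pi$ is $\epsilon$-optimal if $V^\pi(s)\ge V^*(s)-\epsilon$ for all $s$. We write
$$\alpha=(1-\gamma)\epsilon,\qquad \ell=\log\frac{SA}{\alpha},\qquad N_0=\frac{SA\,\ell^2}{(1-\gamma)^3\epsilon^2}.$$
Thus $N_0$ is the noise-free rate, up to logarithms.

### 2.2 Perturbed Rewards

Let $\mathbf C$ be an $M\times M$ stochastic matrix with rows $\mathbf C_i$. A call to the generative model at $(s,a)$ returns $s'\sim P(\cdot\mid s,a)$ and an observed level $y\sim\mathbf C_{z(s,a,s')}$, using fresh randomness.

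**Definition 1.** $N(\mathbf C)$ is the least budget of calls with which some algorithm that knows $\mathbf C$ returns an $\epsilon$-optimal policy, with probability at least $9/10$, in every such MDP. The algorithm may be randomized and adaptive. $N_P(\mathbf C)$ is the same quantity when $P$ is also known.

**All theorems assume $S\ge S_0$ and $\alpha\le\alpha_0$.** Unless stated otherwise, $S_0$, $\alpha_0>0$ and the constants hidden in $\lesssim$ depend only on $\mathbf C$ and $\mathbf R$.

## 3 Limits of Learning with Perturbed Rewards

We first attach an integer to each confusion matrix, and then show how it governs the sample complexity. Proofs are in Appendix A.

### 3.1 Unbiased Estimators of Higher Order

**Definition 2.** A *surrogate of order $k\ge1$* is a real function $F$ such that, for every $i$, $\mathbb E F(y_1,\dots,y_k)=R_i$ when $y_1,\dots,y_k$ are independent draws from $\mathbf C_i$. Let $k(\mathbf C)$ be the least order for which one exists.

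Order one means that $\mathbf C\hat{\mathbf R}=\mathbf R$ is solvable, which covers all invertible matrices.

**Lemma 1.** *If the rows of $\mathbf C$ are distinct, then $k(\mathbf C)\le M-1$, and every value in $\{1,\dots,M-1\}$ occurs for some such $\mathbf C$. If $k=k(\mathbf C)\ge2$, there are distributions $\mu_0,\mu_1$ on the levels with*
$$(\mu_1-\mu_0)\cdot\mathbf R>0,\qquad \sum_i\mu_0(i)\,\mathbf C_i^{\otimes(k-1)}=\sum_i\mu_1(i)\,\mathbf C_i^{\otimes(k-1)}.$$
*In particular, $\mu_0\mathbf C=\mu_1\mathbf C$.*

If two rows coincide, two reward levels can never be told apart, and no finite budget suffices for small $\alpha$. We therefore consider distinct rows.

### 3.2 Sample Complexity: A Gap Theorem

**Theorem 1.** *Let $\mathbf C$ have distinct rows.*

1. *If $k(\mathbf C)=1$, then $N(\mathbf C)\lesssim N_0$.*
2. *(Lower Bound) If $k(\mathbf C)\ge2$, then*
$$N(\mathbf C)\gtrsim\frac{S^2A}{\alpha\log S}.$$
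3. *(Upper Bound) If the rows are at least $\Delta$ apart in the maximum norm, then*
$$N(\mathbf C)\lesssim\frac{S^2A}{\alpha\log S}+N_0,$$
*with a constant depending only on $M$ and $\Delta$. If $c_{i,i}\ge c_{i,j}+\Delta$ for all $j\ne i$, the same bound is achieved knowing only $\Delta$, even when the matrix varies with the state.*

Part 1 follows from known results and is included for contrast. Parts 2 and 3 match up to a constant factor once $S/\log S\ge\ell^2/((1-\gamma)\alpha)$. So for near-linear sample complexity, invertibility can be weakened to solvability of $\mathbf C\hat{\mathbf R}=\mathbf R$, and no further.

**Idea of the lower bound.** A next state seen once reveals nothing, because $\mu_0\mathbf C=\mu_1\mathbf C$. Repeated visits could distinguish $\mu_0$ from $\mu_1$. We cancel that information by giving next states different probabilities, and alternating between $\mu_0$ and $\mu_1$ as the probability grows. The least likely states still shift the average reward.

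**Corrected voting.** Given $m$ observations of one transition, let $v_m$ be the reward whose row of $\mathbf C$ is nearest, in the maximum norm, to their empirical distribution. If $\mathbf C$ is unknown, use the most frequent level instead. Put $v_0=R_0$. For integers $1\le m\le D$, define
$$\varphi_m(\lambda)=\frac{\sin^2(\sqrt{D\lambda}/m)}{D\lambda/m^2},\qquad G_m(\lambda)=\lambda\big[1-(1-\varphi_m(\lambda))^m\big]\sum_{j<m}\frac{\lambda^j}{j!}.$$
Both functions are entire. Let $\psi_m(t)=G_m^{(t)}(0)$ be the $t$-th derivative at zero.

> **Algorithm 1: Corrected Voting**
>
> 1. Set $D=\lceil(\log S)/64\rceil$. At each pair $(s,a)$, make $\mathrm{Poisson}(n)$ calls.
> 2. For each next state $x$, seen $t$ times, compute $v_m$ from its first $m$ observations, and set
> $$T_x=t\,v_t-\sum_{m=1}^{\min(t,D)}\psi_m(t)\,(v_m-v_{m-1}).$$
> 3. Estimate the mean reward of $(s,a)$ by $\frac1n\sum_xT_x$, clipped to $[0,1]$.
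> 4. Run a noise-free planner on these rewards with fresh transition samples.

The term $t\,v_t$ is ordinary voting. The correction reduces its bias to $O(1/\log S)$ per next state.

### 3.3 Dependence on the Determinant

The obstruction persists for invertible matrices close to a singular one.

**Theorem 2.** *Let $\mathbf C^\circ$ have distinct rows, rank $M-1$, no zero column, and $k(\mathbf C^\circ)\ge2$. For every invertible confusion matrix $\mathbf C$ in some neighborhood of $\mathbf C^\circ$, with $d=|\det\mathbf C|$,*
$$SA\,\Phi(S/\log S)\ \lesssim\ N(\mathbf C)\ \lesssim\ SA\,\ell\,\Phi(S)+N_0,$$
*where*
$$\Phi(X)=\min\left\{\frac1{d^2\alpha^2},\ \frac{\sqrt X}{d\,\alpha},\ \frac X\alpha\right\}.$$
*All constants depend only on $\mathbf C^\circ$ and $\mathbf R$.*

When $S/\log S\ge(d\alpha)^{-2}$, the lower bound is $SA/(\epsilon^2(1-\gamma)^2d^2)$. This is the bound of Wang, Liu and Li, up to the number of phases and logarithms. It holds although the rows stay a constant distance apart, so that any single reward is easy to decode. For $d^{-2}\ll S\ll(d\alpha)^{-2}$, the correct dependence is $1/d$. For $S\ll d^{-2}$, the matrix behaves as if it were singular.

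### 3.4 Known Transitions

**Theorem 3.** *Let $\mathbf C$ have distinct rows and $k=k(\mathbf C)\ge2$. Then*
$$\frac{S^{2-1/k}A}{\alpha}\ \lesssim\ N_P(\mathbf C)\ \lesssim\ \ell\left(\frac{S^{2-1/k}A}{\alpha}+\frac{SA}{\alpha^2}\right).$$

With Lemma 1 and the linear case $k=1$, this gives the exponents $1,\frac32,\frac53,\dots,2-\frac1{M-1}$. By Theorem 1, hiding the transitions raises all but the first to $2$.

### 3.5 Unknown Confusion Matrices

Wang, Liu and Li also allow a separate matrix $\mathbf C_s$ for the rewards observed from each state $s$. Estimating these matrices is costly when rewards depend on the next state.

**Theorem 4.** *Let $\mathbf R=(0,1)$, and let each state have an unknown confusion matrix with both error rates at most $1/6$. Any algorithm that is $\epsilon$-optimal with probability $9/10$ on all such instances needs $\Omega(S^{5/3})$ calls, even if it knows $P$. The constants are universal.*

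If the matrices are known, $O(N_0)$ calls suffice by inversion. We do not match Theorem 4: our upper bound for this setting is that of Theorem 1(3).

## 4 A Worked Example

Take $\mathbf R=(0,\frac13,\frac23,1)$. Report the true level with probability $1-\omega$, and each cyclic neighbor with probability $\omega/2$. The determinant is $(1-\omega)^2(1-2\omega)$, and at $\omega=1/2$ the matrix is
$$\mathbf C^\circ=\frac14\begin{pmatrix}2&1&0&1\\1&2&1&0\\0&1&2&1\\1&0&1&2\end{pmatrix}.$$
The truth is twice as likely as any other report, so voting is consistent. The left kernel is spanned by $u=(-1,1,-1,1)$, and $u\cdot\mathbf R=2/3$, so there is no surrogate of order one. Since $\sum_iu_i(c^\circ_{i,0})^2\ne0$, the tensor squares of the rows are independent, and $k(\mathbf C^\circ)=2$.

With $A,\gamma,\epsilon$ fixed and $\alpha$ small, the results are as follows.

| Noise | Reward | Transitions | Samples |
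|---|---|---|---|
| $\omega=1/2$ | $r(s,a)$ | unknown | $\tilde O(S)$ |
| $\omega=1/2$ | $r(s,a,s')$ | known | $\tilde\Theta(S^{3/2})$ |
| $\omega=1/2$ | $r(s,a,s')$ | unknown | $\Theta(S^2/\log S)$ |
| $\omega$ near $1/2$ | $r(s,a,s')$ | unknown | $\tilde\Theta\big(S\min\{(1-2\omega)^{-2},S\}\big)$ |

## 5 Conclusions

For a fixed confusion matrix and deterministic rewards that depend on the next state, an unbiased surrogate is exactly what permits learning from nearly linearly many samples. Without one, the cost is within a logarithm of the size of the model. The exact exponent for unknown state-dependent binary noise, between $5/3$ and $2$, remains open.

## Appendix A: Proofs

We write $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. It is subadditive over product measures, and $\mathrm{TV}\le H$. Numerical constants are not optimized.

**Proof of Lemma 1.** Choose $u\in\mathbb R^M$ such that the numbers $\mathbf C_i\cdot u$ are distinct. Let $\sum_{j<M}\beta_jX^j$ be the polynomial taking the value $R_i$ at $\mathbf C_i\cdot u$. Then
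$$F=\sum_{j<M}\beta_j\,u_{y_1}\cdots u_{y_j}$$
is a surrogate of order $M-1$. With $u$ fixed, this construction is uniformly bounded on a neighborhood of $\mathbf C$.

For $1\le k\le M-1$, take the rows $(1-q_i,q_i,0,\dots,0)$ with $q_i=R_i^{1/k}$. The expectations of functions of $j$ observations are exactly the polynomials in $q_i$ of degree at most $j$. No polynomial of degree below $k$ agrees with $X^k$ at $M>k$ points, so the least order is $k$.

Finally, suppose there is no surrogate of order $k-1$. Then $\mathbf R$ lies outside the column space of the matrix with rows $\mathbf C_i^{\otimes(k-1)}$. Hence some $w$ satisfies $\sum_iw_i\mathbf C_i^{\otimes(k-1)}=0$ and $w\cdot\mathbf R>0$. Summing coordinates gives $\sum_iw_i=0$. Let $\mu_1$ and $\mu_0$ be the normalized positive and negative parts of $w$. Taking marginals gives $\mu_0\mathbf C=\mu_1\mathbf C$. ∎

Theorem 1 needs four auxiliary lemmas. The first is a version of the usual planted-action argument from bandit lower bounds.

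An *arm* consists of a distribution $p$ on a set of next states, called *leaves*, and a level $z_x$ for each leaf $x$. Its mean is $\sum_xp_xR_{z_x}$. A sample from it is a pair $x\sim p$, $y\sim\mathbf C_{z_x}$. For a prior $\Pi$ on arms, $\Pi^{(n)}$ is the law of $n$ samples from a single arm drawn from $\Pi$. In the lower bounds the leaves are $0,\dots,L$, where $L=\lfloor S/5\rfloor$.

**Lemma 2.** *Let $\Pi_0,\Pi_1$ be finitely supported priors and $n\ge1$ an integer. Suppose that every arm in the support of $\Pi_1$ has mean at least $60\alpha$ above every arm in the support of $\Pi_0$, and that $\mathrm{TV}(\Pi_0^{(n)},\Pi_1^{(n)})\le1/10$. Then $N(\mathbf C)>LAn/400$. If all the arms have the same $p$, the bound also holds for $N_P(\mathbf C)$.*

*Proof.* Use $L$ decision states and $L+1$ leaves. Every leaf moves to a uniformly random decision state with reward $R_0$. The remaining states are absorbing, with reward $R_0$. Independently at each decision state $s$, choose a uniform action $a_s^*$ and draw its arm from $\Pi_1$. Draw all other arms independently from $\Pi_0$.

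Suppose an algorithm succeeds with budget at most $LAn/400$. Let $\pi$ be its output, and draw $\hat a_s\sim\pi(\cdot\mid s)$. Started from a uniform decision state, every policy is at a uniform decision state at all even times. Comparing $\pi$ with $a^*$ gives
$$\frac1L\sum_s\big(V^*(s)-V^\pi(s)\big)\ge\frac{60\alpha}{1-\gamma^2}\cdot\frac1L\sum_s\big(1-\pi(a_s^*\mid s)\big).\tag{1}$$
The prefactor is at least $10\epsilon$. An $\epsilon$-optimal policy therefore puts average mass at least $9/10$ on the planted actions, and so
$$\frac1L\sum_s\mathbb P(\hat a_s=a_s^*)\ge0.81.\tag{2}$$

Fix $s$. Let $E_a$ be the event that one of the following occurs:

- action $a$ receives its $(n+1)$-st call among the first $An/20$ calls at $s$;
- the run ends with at most $n$ calls to $(s,a)$, and $\hat a_s=a$.

Let $\mathbb P_a$ be the law given $a_s^*=a$. Let $\mathbb P_\varnothing$ be the law when all arms at $s$ come from $\Pi_0$ and the other states are unchanged. The event $E_a$ is determined by the first $n$ samples at $(s,a)$, together with independent variables having the same law under both measures. Hence $\mathbb P_a(E_a)\le\mathbb P_\varnothing(E_a)+1/10$. In any run at most $A/20+1$ of the events $E_a$ occur, so
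$$\frac1A\sum_a\mathbb P_a(E_a)\le\frac1{20}+\frac12+\frac1{10}=0.65.$$
If $\hat a_s=a_s^*$, then either $E_{a_s^*}$ occurs or $s$ receives more than $An/20$ calls. The budget allows the latter at no more than $L/20$ states. The left side of (2) is thus at most $0.70$, a contradiction.

If $p$ is common to all arms, all these MDPs have the same kernel, so revealing it changes nothing. ∎

The next lemma contains the main construction.

**Lemma 3.** *Let $c_0=10^{-8}$ and $S\ge5$. Let $\mu_0,\mu_1$ be distributions on the levels, with $g=(\mu_1-\mu_0)\cdot\mathbf R>0$ and $h=H(\mu_0\mathbf C,\mu_1\mathbf C)$. Suppose that*
$$Kg^2\ge1/c_0,\qquad K\le c_0S/\log S,\qquad Kh^2\le c_0,\qquad\alpha\le c_0g.$$
*Then $N(\mathbf C)\ge c_0\,SA\,Kg/\alpha$.*

*Proof.* **Nodes.** In this proof let $D=\lceil\log S\rceil$ and $b=1/(100D)$. For $j=-D+1,\dots,D$, set
$$\lambda_j=b\left(1+4D^2\sin^2\frac{\pi j}{2D}\right).$$
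The power $\lambda_j^r$ is a linear combination of the functions $e^{\mathrm i\pi jm/D}$ with $|m|\le r$. Summing over a full period gives
$$\sum_j(-1)^j\lambda_j^r=0\qquad(0\le r<D).\tag{3}$$
Also $b(1+4j^2)\le\lambda_j\le D/20$ and $\lambda_0=b$. Consequently,
$$\sum_j\frac b{\lambda_j}\le1+\frac{\pi^2}{12}<2,\qquad\sum_j(-1)^j\frac b{\lambda_j}\ge1-\frac{\pi^2}{16}>\frac13.\tag{4}$$

**Priors.** Put $\rho=K/(Lb)$ and $n=\lfloor Kg/(2160\alpha)\rfloor$. The hypotheses give $\rho\le1/2$ and $n\ge K\ge10^8$.

Under hypothesis $\theta\in\{0,1\}$, generate the leaves $x=1,\dots,L$ independently. A leaf has type $j$ with probability $\rho b^2/\lambda_j^2$. By (4), these probabilities sum to at most one. A leaf of type $j$ has weight $w_x=\lambda_j$. Its level is drawn from $\mu_\theta$ if $j$ is even, and from $\mu_{1-\theta}$ if $j$ is odd. A leaf with no type has weight $0$ and level $0$. Leaf $0$ has weight $2n$ and level $0$. The distribution $p$ is proportional to the weights.

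**Separation.** Let $W=\sum_{x\ge1}w_x$ and $Y=\sum_{x\ge1}w_x(R_{z_x}-R_0)$. The arm has mean $R_0+Y/(2n+W)$. The law of $W$ does not depend on $\theta$, and (4) gives
$$\mathbb EW\le2K,\qquad\mathbb E_1Y-\mathbb E_0Y=Kg\sum_j(-1)^j\frac b{\lambda_j}\ge\frac{Kg}3.$$
Both $W$ and $Y$ have variance at most $L\,\mathbb Ew_1^2=2DL\rho b^2\le K$. By Chebyshev's inequality, the event
$$|Y-\mathbb E_\theta Y|+|W-\mathbb EW|\le Kg/9$$
fails with probability at most $648/(Kg^2)\le1/100$. Let $\Pi_\theta$ be the prior conditioned on this event.

Put $Z=2n+\mathbb EW\le4n$. Since $|Y|\le W$, every arm in the support of $\Pi_\theta$ satisfies
$$\left|\frac Y{2n+W}-\frac{\mathbb E_\theta Y}Z\right|\le\frac{|Y-\mathbb E_\theta Y|+|W-\mathbb EW|}Z\le\frac{Kg}{9Z}.$$
The means in the two supports are thus separated by at least $Kg/(9Z)\ge Kg/(36n)\ge60\alpha$.

**Indistinguishability.** First use the unconditioned priors, and draw $\mathrm{Poisson}(2n+W)$ samples. Equivalently, each leaf $x$ independently produces a word of $\mathrm{Poisson}(w_x)$ observations, and the words are interleaved uniformly at random.

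The word at leaf $0$ has the same law under both hypotheses. The other words are i.i.d. with some law $Q_\theta$, and the probability of the empty word does not depend on $\theta$. Write $\nu_\theta^m=\sum_i\mu_\theta(i)\mathbf C_i^{\otimes m}$, with subscripts modulo $2$. A word $y$ of length $m\ge1$ has probability
$$Q_\theta(y)=\frac{\rho b^2}{m!}\sum_j\lambda_j^{m-2}e^{-\lambda_j}\,\nu_{\theta+j}^m(y).$$

For $m=1$, this is $u\,\nu^1_\theta(y)+u'\nu^1_{1-\theta}(y)$ with $u,u'\ge0$ and $u+u'\le2\rho b$. The function $(\sqrt p-\sqrt q)^2$ is jointly convex and homogeneous of degree one. Words of length one therefore contribute at most $2\rho bh^2$ to $H^2(Q_0,Q_1)$.

For longer words, use $(\sqrt p-\sqrt q)^2\le|p-q|$. Their contribution is at most
$$2\rho b^2\sum_{m\ge2}\frac1{(m-2)!}\left|\sum_j(-1)^j\lambda_j^{m-2}e^{-\lambda_j}\right|.$$
Expand the exponential. By (3), all terms of degree below $D$ vanish. For $r\ge D$ we have $(2\lambda_j)^r/r!\le(e/10)^r\le3^{-r}$. The contribution is therefore at most
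$$2\rho b^2\sum_j\sum_{r\ge D}\frac{(2\lambda_j)^r}{r!}\le6D\rho b^2\,3^{-D}\le\frac{3\cdot10^{-4}}S.$$

Summing over leaves, the two Poisson experiments satisfy $H^2\le2Kh^2+10^{-4}$. Their total variation distance is thus at most $0.04$. Each yields fewer than $n$ samples with probability at most $2/n\le0.01$, and conditioning changes each prior by at most $0.01$. Hence $\mathrm{TV}(\Pi_0^{(n)},\Pi_1^{(n)})\le0.08$. Lemma 2 applies, with $L\ge S/10$ and $n\ge Kg/(4320\alpha)$. ∎

For the upper bounds, it suffices to estimate the mean of one arm.

**Lemma 4.** *Suppose $n$ calls estimate the mean of any arm with $S$ leaves to within $\alpha/4$, with failure probability at most $1/(20SA)$. Then $SAn+O(N_0)$ calls suffice to find an $\epsilon$-optimal policy with probability $9/10$. If $P$ is known, $SAn$ calls suffice, and the estimator may use $P$.*

*Proof.* With probability at least $19/20$, all $SA$ estimates are accurate, and clipping them to $[0,1]$ preserves this. Replacing the mean rewards by the estimates then changes the value of every policy by at most $\epsilon/4$. If $P$ is known, plan exactly.

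Otherwise use Theorem 1 of Li et al. (2020): for known rewards $r(s,a)\in[0,1]$ and $0<\epsilon'\le1/(1-\gamma)$, an $\epsilon'$-optimal policy can be found with probability $1-\delta$ from
$$O\!\left(\frac{\log\big(SA/((1-\gamma)\epsilon'\delta)\big)}{(1-\gamma)^3\epsilon'^2}\right)$$
samples per pair. Apply it to fresh samples, with $\epsilon'=\epsilon/2$ and $\delta=1/20$. ∎

When an estimator asks for $\mathrm{Poisson}(n)$ calls, we declare failure if this number exceeds $2n$. This enforces a fixed budget and adds at most $e^{-n/3}$ to the failure probability.

**Lemma 5.** *For $1\le m\le D$, the weights of Section 3.2 satisfy:*

1. *$\psi_m(t)=t$ for $0\le t\le m$;*
2. *$0\le\mathbb E\psi_m(t)\le m^3/D$ when $t\sim\mathrm{Poisson}(\lambda)$, for every $\lambda\ge0$;*
3. *$|\psi_m(t)|\le5e^{7D}$ for all $t$.*

*Proof.* Since $\varphi_m(0)=1$, we have $G_m(\lambda)=\lambda e^\lambda+O(\lambda^{m+1})$ near zero. This gives part 1.

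For real $\lambda\ge0$ we have $0\le\varphi_m(\lambda)\le1$. So $\mathbb E\psi_m(t)=e^{-\lambda}G_m(\lambda)$ lies between $0$ and $m\lambda\varphi_m(\lambda)\le m^3/D$, which is part 2.

For complex $\lambda$ with $|\lambda|=t\ge1$, the bound $|\sin\zeta/\zeta|\le e^{|\zeta|}$ gives
$$|1-(1-\varphi_m)^m|\le(1+|\varphi_m|)^m\le2^me^{2\sqrt{Dt}}\le2^me^{4D+t/4}.$$
Also $\sum_{j<m}t^j/j!\le4^me^{t/4}$ and $t\le2e^{t/4}$. Cauchy's estimate and $t!\le e\sqrt t\,(t/e)^t$ now yield
$$|\psi_m(t)|\le2e\sqrt t\,e^{-t/4}\,8^me^{4D}\le5e^{7D}.\qquad∎$$

**Proof of Theorem 1.** For part 1, average an order-one surrogate over $O(\ell/\alpha^2)$ calls per pair. Apply Hoeffding's inequality and Lemma 4.

For part 2, take $\mu_0,\mu_1$ from Lemma 1. Then $h=0$, and Lemma 3 applies with $K=c_0S/\log S$.

For part 3, fix an arm. Under the respective hypothesis, either voting rule errs only if some empirical frequency deviates from its mean by at least $\Delta/2$. With $\kappa=\Delta^2/2$, Hoeffding's inequality gives
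$$\mathbb P(v_m\ne R_{z_x})\le2Me^{-\kappa m}\qquad(m\ge0).\tag{5}$$

The counts $t_x\sim\mathrm{Poisson}(np_x)$ are independent. Extend the observations at each leaf to an infinite i.i.d. sequence independent of $t_x$. Lemma 5(1) and telescoping give
$$\xi_x:=T_x-t_xR_{z_x}=t_x\big(v_{\max(t_x,D)}-R_{z_x}\big)-\sum_{m=1}^D\psi_m(t_x)(v_m-v_{m-1}).\tag{6}$$
By independence, (5) and Lemma 5(2),
$$|\mathbb E\xi_x|\le\sup_{u\ge D}2Mue^{-\kappa u}+\sum_{m\ge1}\frac{m^3}D\,4Me^{-\kappa(m-1)}\lesssim\frac1D.$$

The first term on the right of (6) exceeds $u$ in absolute value with probability at most $2Me^{-\kappa u}$. The second is bounded by $5De^{7D}\le5e^{8D}\lesssim S^{1/8}$. The $\xi_x$ are thus independent, with subexponential norm $O(S^{1/8})$. By Bernstein's inequality, except with probability $1/(100SA)$,
$$\Big|\sum_x\xi_x\Big|\lesssim\frac SD+S^{1/8}\big(\sqrt{S\ell}+\ell\big)\lesssim\frac S{\log S}+\ell^2.$$
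The last step uses $S^{5/8}\ell^{1/2}\le S^{5/6}+\ell^2$ and $S^{1/8}\ell\le S^{1/4}+\ell^2$.

The sum $\sum_xt_xR_{z_x}$ is compound Poisson with rate $n$ and jumps in $[0,1]$. Except with probability $1/(100SA)$, it is within $O(\sqrt{n\ell}+\ell)$ of $n$ times the mean of the arm. The estimate is therefore within $\alpha/4$ when $n$ is a large constant multiple of $S/(\alpha\log S)+\ell^2/\alpha^2$. Lemma 4 concludes the proof. The argument treats each arm separately, so majority voting also covers state-dependent matrices. ∎

**Proof of Theorem 2.** Let $\sigma$ be the least singular value of $\mathbf C$. Near $\mathbf C^\circ$, the other singular values lie between positive constants, so $\sigma\asymp d$.

*Lower bound.* Let $w$ be a unit row vector with $\|w\mathbf C\|_2=\sigma$. As $\mathbf C\to\mathbf C^\circ$, it approaches the unit left null vector of $\mathbf C^\circ$, up to sign. That vector is not orthogonal to $\mathbf R$, because $k(\mathbf C^\circ)\ge2$. Moreover, $w\cdot\mathbf 1=w\mathbf C\mathbf 1=O(d)$.

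Let $u$ be the projection of $w$ orthogonal to $\mathbf 1$. After choosing the sign and shrinking the neighborhood,
$$\|u\|_\infty\le1,\qquad\|u\mathbf C\|_2\lesssim d,\qquad u\cdot\mathbf R\gtrsim1.$$
For $0<\tau\le1$, let $\mu_0$ be uniform and $\mu_1=\mu_0+\tau u/M$. The entries of $\mu_0\mathbf C$ are bounded below, because $\mathbf C^\circ$ has no zero column. Since $H^2(p,q)\le\sum(p-q)^2/p$, there is a constant $c_1\in(0,1]$ with $g\ge c_1\tau$ and $h\le\tau d/c_1$.

Put $X=S/\log S$, assume $\alpha\le c_0c_1$, and choose
$$\tau=\min\left\{1,\ \max\left\{\frac\alpha{c_0c_1},\ \frac1{d\sqrt X}\right\}\right\},\qquad K=c_0c_1^2\min\left\{X,\ \frac1{\tau^2d^2}\right\}.$$
The last three hypotheses of Lemma 3 hold by construction. The first holds for large $S$ and a small neighborhood, since $Kg^2\ge c_0c_1^4\min\{X,d^{-2}\}$. We obtain
$$N(\mathbf C)\gtrsim\frac{SA}\alpha\min\left\{X\tau,\ \frac1{\tau d^2}\right\}.$$
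If $d\sqrt X\le1$, then $\tau=1$ and the minimum is $X$. Otherwise the minimum is $1/(\tau d^2)$, which equals $\sqrt X/d$ or $c_0c_1/(\alpha d^2)$. In each case $N(\mathbf C)\gtrsim SA\,\Phi(X)$.

*Upper bound.* The surrogate $\hat{\mathbf R}=\mathbf C^{-1}\mathbf R$ has entries $O(1/d)$. The proof of Lemma 1 gives a surrogate $F$ of order $M-1$ that is $O(1)$ throughout the neighborhood.

Make $n$ calls to an arm. Split the observations at each leaf into consecutive blocks of size $M-1$ and a shorter remainder. Each block contributes $(M-1)F$, and each remaining observation $y$ contributes $\hat R_y$. Divide the total by $n$.

Given the sequence of leaves, the contributions are independent, and their expected total is the sum of the $n$ true rewards. At most $n$ contributions come from blocks and have size $O(1)$. At most $\min\{n,MS\}$ come from remainders and have size $O(1/d)$. Apply Hoeffding's inequality conditionally, and then to the true rewards. Except with probability $1/(20SA)$, the error is
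$$O\left(\sqrt{\frac\ell n}+\frac{\sqrt{\ell\min\{n,S\}}}{dn}\right).$$
This is at most $\alpha/4$ for some
$$n\lesssim\frac\ell{\alpha^2}+\ell\min\left\{\frac1{d^2\alpha^2},\ \frac{\sqrt S}{d\alpha}\right\}.$$
Lemma 4 gives the bounds corresponding to the first two terms of $\Phi$. The third comes from Theorem 1(3), as the rows are uniformly separated near $\mathbf C^\circ$. ∎

The remaining lower bounds use a collision argument. For Theorem 4, we allow the two priors to use different matrices.

**Lemma 6.** *Let $k\ge2$ and $g=(\mu_1-\mu_0)\cdot\mathbf R>0$. Suppose $\sum_i\mu_\theta(i)(\mathbf C_i^\theta)^{\otimes(k-1)}$ is the same for $\theta=0,1$. Let $L\ge225/g^2$ and $180\alpha/g\le q\le1$, and assume that $\mathbf C^0=\mathbf C^1$ or $q=1$. Then there are priors $\Pi_\theta$, observed through $\mathbf C^\theta$ and with a common $p$, that satisfy the hypotheses of Lemma 2 with $n=\lfloor L^{1-1/k}/(5q)\rfloor$.*

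*Proof.* Leaf $0$ has mass $1-q$ and level $0$. Each other leaf has mass $q/L$ and an independent level drawn from $\mu_\theta$.

The probability that some leaf $x\ge1$ appears at least $k$ times in $n$ samples is at most $L(nq/L)^k\le1/25$. Given any other sequence of leaves, the observations have the same law under both hypotheses.

Now condition on the average reward of leaves $1,\dots,L$ being within $g/3$ of $\mu_\theta\cdot\mathbf R$. This event fails with probability at most $9/(4Lg^2)\le1/100$. The conditioned priors have means separated by at least $qg/3\ge60\alpha$, and their $n$-sample laws are within $0.06$ in total variation. ∎

**Proof of Theorem 3.** For the lower bound, combine Lemmas 1, 6 and 2, with $\mathbf C^0=\mathbf C^1=\mathbf C$ and $q=180\alpha/g$.

For the upper bound, let $F$ be a surrogate of order $k$, and make $\mathrm{Poisson}(n)$ calls to an arm. Ignore leaves with $p_x<\alpha/(8S)$, which introduces bias at most $\alpha/8$. For any other leaf, let $t\sim\mathrm{Poisson}(\lambda)$ be its count, where $\lambda=np_x$, and put $\beta=\mathbb P(t\ge k)$. If $t\ge k$, let $U_x$ be $p_x/\beta$ times the average of $F$ over $\lfloor t/k\rfloor$ disjoint blocks. Otherwise let $U_x=0$.

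The $U_x$ are independent, with $\mathbb EU_x=p_xR_{z_x}$. Conditioning on $t$ gives
$$\operatorname{Var}U_x\lesssim p_x^2\left(\frac{1-\beta}\beta+\frac1{\beta^2}\,\mathbb E\left[\frac1{\lfloor t/k\rfloor};\,t\ge k\right]\right).$$

- If $\lambda\le1$, the bracket is at most $2/\beta\le2e\,k!\,\lambda^{-k}$.
- If $\lambda>1$, then $\beta\gtrsim1$. Both $\mathbf 1\{t<k\}$ and, for $t\ge k$, $1/\lfloor t/k\rfloor$ are at most $2k/(t+1)$. Since $\mathbb E[1/(t+1)]\le1/\lambda$, the bracket is $O(1/\lambda)$.

Using $k\ge2$ and $p_x\ge\alpha/(8S)$, we get
$$\operatorname{Var}\sum_xU_x\lesssim\sum_x\left(\frac{p_x}n+\frac{p_x^{2-k}}{n^k}\right)\lesssim\frac1n+\frac{S^{k-1}\alpha^{2-k}}{n^k}.$$
Take $n$ to be a large constant multiple of $\alpha^{-2}+S^{1-1/k}/\alpha$. By Chebyshev's inequality, $\sum_xU_x$ is within $\alpha/4$ of the mean with probability at least $3/4$, including the cap on calls. The median of $O(\ell)$ independent repetitions meets the requirement of Lemma 4. ∎

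**Proof of Theorem 4.** Take
$$\mathbf C^0=\begin{pmatrix}5/6&1/6\\0&1\end{pmatrix},\quad\mu_0=\left(\tfrac35,\tfrac25\right),\qquad\mathbf C^1=\begin{pmatrix}1&0\\1/6&5/6\end{pmatrix},\quad\mu_1=\left(\tfrac25,\tfrac35\right).$$
Under both hypotheses, one observation of a leaf equals $1$ with probability $1/2$, and two observations both equal $1$ with probability $5/12$. These two numbers determine the law of a pair. For $\alpha\le1/900$ and large $S$, Lemma 6 therefore applies with $k=3$, $g=1/5$ and $q=1$. It gives $n=\lfloor L^{2/3}/5\rfloor$.

Modify the MDP of Lemma 2 so that each arm has its own state. Give each decision state two *gate* states. Its first action leads to the first gate, and all its other actions lead to the second, with reward $0$. All actions at a gate draw from the same arm and use that arm's confusion matrix. A uniformly chosen gate of each pair receives its arm from $\Pi_1$, and the other from $\Pi_0$. All other states have the identity matrix. This uses $4L+1\le S$ states, and the kernel is the same in all instances.

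Cycles now have length three, so the prefactor in (1) becomes $60\alpha\gamma/(1-\gamma^3)\ge10\epsilon$. The rest of the proof of Lemma 2 applies with the two gates in place of the $A$ actions, counting calls at a gate as calls at its decision state. More than $Ln/200=\Omega(S^{5/3})$ calls are needed. ∎
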